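\documentclass[12pt]{article}
\usepackage{fullpage}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{appendix}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vect}{vec}
\DeclareMathOperator{\Var}{Var}
\newcommand{\Y}{\mathbf{Y}}
\newcommand{\D}{\mathbf{D}}
\newcommand{\A}{\mathbf{A}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\Q}{\mathbf{Q}}
\newcommand{\V}{\mathbf{V}}
\newcommand{\W}{\mathbf{W}}
\newcommand{\I}{\mathbf{I}}
\newcommand{\bSigma}{\mathbf{\Sigma}}
\newcommand{\E}{\mathbb{E}}

\title{Consistency of Multivariate Haseman--Elston Estimators Using Scalar Quadratic Forms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent The multivariate Haseman--Elston estimator (mvHE) and its restricted version (mvREHE) estimate genetic and environmental covariance matrices by matching second moments. Motwani, Shojaie, Rokem and Lila (2025) state that both are consistent when relatedness between subjects decays to zero, and argue this through the asymptotic theory of generalized estimating equations. That statement is false as printed. We give a short, self-contained proof of its conclusion for every design in which the conclusion is true. For positive definite covariance components, each estimator is consistent if and only if an explicit trace, depending only on the design, tends to zero. Sufficiency comes from the mean and variance of a scalar Gaussian quadratic form, and necessity from its characteristic function. In twin and sibling studies with bounded family size, the criterion says that the second most common degree of relatedness must occur in a diverging number of pairs.
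\end{abstract}

\section{Introduction}

Family studies separate the covariance of a multivariate trait into genetic and environmental parts by comparing relatives of different degrees. When there are many traits, likelihood methods are too slow, and moment estimators are used instead. Motwani et al.\ (2025) study two of these for the analysis of brain connectivity. The mvHE estimator fits the second moments by least squares and then sets negative eigenvalues to zero. The mvREHE estimator imposes positive semidefiniteness (PSD) within the fit.

In this paper we give an elementary proof of the consistency of these estimators. Along any fixed direction in trait space, the least squares estimate is a scalar quadratic form in a Gaussian vector. Its mean and variance are explicit, so no limit theorem is needed.

\subsection{Motivating statement}\label{sec:claim}

The main theoretical result of Motwani et al.\ (2025) is their Proposition~2. In the notation of Section~\ref{sec:methods}, it asserts that mvHE and mvREHE are consistent whenever the true components $\bSigma_k$ are positive definite and the known row covariances $\D_k$ obey
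\begin{equation}\label{eq:decay}
[\D_k]_{i,l}\le \rho_{|i-l|}\quad\text{for all }k,i,l,\qquad\text{where }\rho_h\to0\text{ as }h\to\infty.
\end{equation}
This cannot be proved as it stands. A sample with one monozygotic twin pair, one dizygotic twin pair and $n-4$ unrelated subjects is identifiable and satisfies \eqref{eq:decay}, yet it admits no consistent estimator of any kind (Section~\ref{sec:ex1}). We therefore replace \eqref{eq:decay} by a necessary and sufficient condition. The model, the estimators and the conclusion are unchanged.

\subsection{Related literature}

The only earlier argument for this statement that we know is that of Motwani et al.\ (2025), which follows the univariate work of Yue et al.\ (2021). It stacks all $n^2q^2$ products of data entries into one regression, asserts that the correlations of the regression errors decay, and appeals to Xie and Yang (2003). It ends by observing that the PSD constraint is eventually inactive. We reuse that observation and run it in both directions. It also appears in covariance regression (Zou et al., 2017) and in moment estimation for multiresponse mixed models (Chen et al., 2026).

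Our other tools are classical. Writing moment estimators as unbiased quadratic forms belongs to the theory of MINQUE (Rao, 1971); see Zhou (2017) and Gal et al.\ (2026) for the connection with Haseman--Elston regression. Brown (1976) proved consistency of MINQUE-type estimators under independent replication of a design. The principle behind our converse, that convergence in probability and in mean square agree for Gaussian polynomials of bounded degree, is also well known (Janson, 1997). We prove directly the case we need.

Conditions on the growth of the design are familiar from neighboring problems. Divergence of the smallest Gram eigenvalue is the standard one in linear regression (Drygas, 1976), and Jiang (1996) assumes asymptotic identifiability and infinite information for restricted maximum likelihood. Azriel et al.\ (2025) give necessary and sufficient conditions for consistency of a heritability estimator based on summary statistics, in a different model.

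\subsection{Our contributions}

Proposition~\ref{prop:main} characterizes the designs for which mvHE and mvREHE are consistent. Because it is an equivalence, it covers every design that any valid repair of \eqref{eq:decay} could cover. Its proof replaces the stacked regression, the analysis of its error correlations and the theory of estimating equations by the single display \eqref{eq:key}. Both estimators are then handled by the same step.

Section~\ref{sec:methods} states the criterion and derives corrected forms of the decay condition. Section~\ref{sec:family} applies it to twin and sibling studies, Section~\ref{sec:examples} gives two counterexamples to the printed statement, and Section~\ref{sec:discussion} comments on scope. The whole proof of Proposition~\ref{prop:main} is in Appendices~\ref{app:lemma} and~\ref{app:main}. The remaining appendices prove its corollaries.

\section{Methodology}\label{sec:methods}

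\subsection{Observed data model}

We observe an $n\times q$ matrix
\begin{equation}\label{eq:model}
\Y=\sum_{k=0}^K\mathbf{\Gamma}_k,\qquad \vect(\mathbf{\Gamma}_k)\sim\mathcal N(0,\bSigma_k\otimes\D_k)\ \text{ independently}.
\end{equation}
The integers $q$ and $K$ and the unknown $q\times q$ matrices $\bSigma_k$ stay fixed as $n\to\infty$. The $\D_k$ are known $n\times n$ PSD matrices, which may depend on $n$ in any way. As in Motwani et al.\ (2025), they are linearly independent (for all large $n$), since otherwise the components are not identifiable. An estimator of $(\bSigma_0,\dots,\bSigma_K)$ is \emph{consistent} if it converges to this tuple in probability.

\subsection{Multivariate Haseman--Elston estimators}

Both estimators are built from the loss
\[
L(\mathbf S_0,\dots,\mathbf S_K)=\sum_{j,m=1}^q\Big\|\Y_{:,j}\Y_{:,m}^\top-\sum_{k=0}^K[\mathbf S_k]_{j,m}\D_k\Big\|_F^2 .
\]
The Gram matrix $\Q$, with entries $\Q_{k,l}=\tr(\D_k\D_l)$, is positive definite. Hence $L$ is a strictly convex quadratic, and its normal equations are $\sum_l\Q_{k,l}\mathbf S_l=\Y^\top\D_k\Y$. Put $\A_k=\sum_l[\Q^{-1}]_{k,l}\D_l$. These matrices form the basis dual to the $\D_k$ and give the unconstrained minimizer $\tilde\bSigma=(\tilde\bSigma_0,\dots,\tilde\bSigma_K)$:
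\begin{equation}\label{eq:dual}
\tr(\A_k\D_l)=\delta_{kl},\qquad \tilde\bSigma_k=\Y^\top\A_k\Y .
\end{equation}
Each $\tilde\bSigma_k$ is symmetric. The \emph{mvHE} estimator replaces its negative eigenvalues by zero. The \emph{mvREHE} estimator is the unique minimizer of $L$ over tuples of symmetric PSD matrices.

\subsection{Consistency}

The following standard facts, proved in Appendix~\ref{app:lemma}, are all that we need about quadratic forms.

\begin{lemma}\label{lem:quad}
Let $\A$ be symmetric, let $\mathbf z\sim\mathcal N(0,\V)$, and put $w=\tr(\A\V\A\V)\ge0$.
\begin{enumerate}
\item[(a)] The variable $\mathbf z^\top\A\mathbf z$ has mean $\tr(\A\V)$ and variance $2w$.
\item[(b)] $|\E\exp(\mathrm i\,\mathbf z^\top\A\mathbf z)|^{-4}\ge1+4w$.
\item[(c)] If $\V\preceq\W$, then $w\le\tr(\A\W\A\W)$.
\end{enumerate}
\end{lemma}

Define
\[
\D=\sum_{k=0}^K\D_k,\qquad v_n=\sum_{k=0}^K\tr(\A_k\D\A_k\D).
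\]
The number $v_n$ involves neither the data nor the unknown parameters. Our main result is proved in Appendix~\ref{app:main}.

\begin{prop}\label{prop:main}
In model \eqref{eq:model}, let every $\bSigma_k$ be positive definite. The following are equivalent:
\begin{enumerate}
\item[(i)] $v_n\to0$;
\item[(ii)] $\tilde\bSigma$ is consistent;
\item[(iii)] mvHE is consistent;
\item[(iv)] mvREHE is consistent.
\end{enumerate}
When they hold, the three estimators coincide with probability tending to one, and their error is $O_P(\sqrt{v_n})$.
\end{prop}

To relate this to \eqref{eq:decay}, let $\lambda_n$ be the smallest eigenvalue of $\Q$. We may assume $\rho_h\ge0$, by passing to positive parts, and we write $r_n=\rho_0+\dots+\rho_{n-1}$. The next statement, proved in Appendix~\ref{app:decay}, uses \eqref{eq:decay} in its original one-sided form.

\begin{cor}\label{cor:decay}
In the setting of Proposition~\ref{prop:main}, assume \eqref{eq:decay}. Then
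\[
v_n\le16(K+1)^3\,r_n^2/\lambda_n ,
\]
so mvHE and mvREHE are consistent whenever $r_n^2/\lambda_n\to0$. This holds in each of the following cases:
\begin{enumerate}
\item[(a)] $\sum_h\rho_h<\infty$ and $\lambda_n\to\infty$;
\item[(b)] $\rho_h=o(h^{-1/2})$ and $\liminf_n\lambda_n/n>0$.
\end{enumerate}
If $\D_0=\I_n$, then also $v_n\ge1/\lambda_n$, so $\lambda_n\to\infty$ is necessary for either estimator to be consistent.
\end{cor}

Section~\ref{sec:ex2} shows that $o(h^{-1/2})$ cannot be weakened to $O(h^{-1/2})$ in (b).

\section{Separating genetic and environmental components in family studies}\label{sec:family}

Consider the type of design used by Motwani et al.\ (2025) for the Human Connectome Project. Subjects fall into families of size at most a fixed number $s$, and
\[
\D_0=\I_n,\qquad \D_1=\mathbf K_n,\qquad \D_2=\mathbf H_n .
\]
Here $\mathbf H_n$ is the indicator matrix of membership in the same family. The relatedness matrix $\mathbf K_n$ has unit diagonal and vanishes between families. Within a family its entries are $1$ for monozygotic twins, $1/2$ for dizygotic twins and full siblings, and $1/4$ for half-siblings.

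Let $N_\kappa$ count the unordered pairs of distinct subjects with relatedness $\kappa$. Let $N$ be the second largest of $N_1$, $N_{1/2}$ and $N_{1/4}$. The three matrices are linearly independent exactly when $N\ge1$, which we assume. Appendix~\ref{app:family} proves this together with the following result.

\begin{cor}\label{cor:family}
In this design, with positive definite components, each of mvHE and mvREHE is consistent if and only if $N\to\infty$. The error is then $O_P(N^{-1/2})$.
\end{cor}

For example, it suffices that the numbers of monozygotic and of dizygotic twin pairs both diverge, however slowly. If both are proportional to $n$, the error is $O_P(n^{-1/2})$.

\section{Counterexamples}\label{sec:examples}

Both examples satisfy \eqref{eq:decay} and have linearly independent row covariances with unit diagonal. We take $q=1$ and write $\Y=(y_1,\dots,y_n)^\top$.

\subsection{Too few relatives}\label{sec:ex1}

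In the design of Section~\ref{sec:family}, let subjects $1,2$ be monozygotic twins, let subjects $3,4$ be dizygotic twins, and let all other pairs be unrelated. Then \eqref{eq:decay} holds with $\rho_0=\rho_1=1$ and $\rho_h=0$ for $h\ge2$. Up to an additive term free of the parameters,
\[
L(s_0,s_1,s_2)=\sum_{i=1}^n(y_i^2-s_0-s_1-s_2)^2+2(y_1y_2-s_1-s_2)^2+2(y_3y_4-s_1/2-s_2)^2 .
\]
The three linear forms in the parameters are linearly independent, so the last two squares vanish at the minimum. Thus $\tilde\bSigma_1=2(y_1y_2-y_3y_4)$, a nondegenerate random variable that does not depend on $n$. By Proposition~\ref{prop:main}, neither mvHE nor mvREHE is consistent.

No other estimator succeeds here. Compare the parameter values $(2,1,1)$ and $(1,2,1)$. Under both, $(y_1,\dots,y_4)$ has a positive density and is independent of $y_5,y_6,\dots$, which are i.i.d.\ $\mathcal N(0,4)$. The two laws of the infinite sequence are therefore mutually absolutely continuous. A limit in probability under one is a limit under the other, so no estimator is consistent at both values.

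\subsection{Slowly decaying relatedness}\label{sec:ex2}

Adding the assumption that $\lambda_n$ grows linearly does not repair the statement. Let $K=1$ and $n\ge2$, and put
\[
\B=n^{-1/2}(\mathbf 1\mathbf 1^\top-\I_n),\qquad \D_0=\I_n,\qquad \D_1=\I_n+\B .
\]
The eigenvalues of $\B$ are $\mu=(n-1)/\sqrt n$ and $-1/\sqrt n$, so $\D_1\succ0$. Condition \eqref{eq:decay} holds with $\rho_0=1$ and $\rho_h=h^{-1/2}$ for $h\ge1$. Since $\tr\B=0$ and $\tr(\B^2)=n-1$,
\[
\mathbf x^\top\Q\mathbf x=n(x_0+x_1)^2+(n-1)x_1^2\ge(n-1)\|\mathbf x\|^2/3 ,
\]
and so $\lambda_n\ge(n-1)/3$. The same two traces give $\A_1=\B/(n-1)$. The symmetric matrix $\A_1\D=\B(\B+2\I_n)/(n-1)$ has the eigenvalue $\mu(\mu+2)/(n-1)\ge1-1/n$. Hence $v_n\ge(1-1/n)^2$, and again neither estimator is consistent.

\section{Discussion}\label{sec:discussion}

The argument of Motwani et al.\ (2025) has two gaps. It places no lower bound on the Gram matrix. Also, the correlation decay that it asserts for the stacked products does not hold: for $q=1$, the product $y_1y_n$ occurs at two positions $(n-1)^2$ apart. Our counterexamples concern only their Proposition~2, and not the results they cite. Corollary~\ref{cor:family} confirms their conclusion for the kind of twin study that motivated it.

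Like the original statement, Proposition~\ref{prop:main} concerns Gaussian data with mean zero, positive definite components and a fixed number of traits. It makes no claim when $q$ grows with $n$.

\appendix
\appendixpage

\section{Proof of Lemma \ref{lem:quad}}\label{app:lemma}

\begin{proof}
Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $\V^{1/2}\A\V^{1/2}$, so that $\sum_j\mu_j=\tr(\A\V)$ and $\sum_j\mu_j^2=w$. Then $\mathbf z^\top\A\mathbf z$ has the law of $\sum_j\mu_j\xi_j^2$, where the $\xi_j$ are independent standard normal variables. This gives (a). Since $\E\exp(\mathrm i\mu_j\xi_j^2)=(1-2\mathrm i\mu_j)^{-1/2}$, the left side of (b) equals $\prod_j(1+4\mu_j^2)\ge1+4w$. For (c),
\[
\tr(\A\W\A\W)-\tr(\A\V\A\V)=\tr\big\{\A(\W+\V)\A\,(\W-\V)\big\}\ge0,
\]
because a product of two PSD matrices has nonnegative trace.
\end{proof}

\section{Proof of Proposition \ref{prop:main}}\label{app:main}

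\begin{proof}
\emph{Equivalence of (i) and (ii).} Choose $a,b>0$ with $a\I_q\preceq\bSigma_l\preceq b\I_q$ for all $l$. For a unit vector $\mathbf u\in\mathbb R^q$, the model gives
\[
\Y\mathbf u\sim\mathcal N(0,\V),\qquad \V=\sum_l(\mathbf u^\top\bSigma_l\mathbf u)\,\D_l,\qquad a\D\preceq\V\preceq b\D .
\]
Put $Z_k=\mathbf u^\top\tilde\bSigma_k\mathbf u=(\Y\mathbf u)^\top\A_k(\Y\mathbf u)$. By \eqref{eq:dual} and Lemma~\ref{lem:quad}(a),(c),
\begin{equation}\label{eq:key}
\E Z_k=\mathbf u^\top\bSigma_k\mathbf u,\qquad 2a^2v_n\le\sum_k\Var Z_k\le2b^2v_n .
\end{equation}
Chebyshev's inequality gives $\mathbf u^\top(\tilde\bSigma_k-\bSigma_k)\mathbf u=O_P(\sqrt{v_n})$. Taking $\mathbf u$ to be the coordinate vectors $\mathbf e_j$ and then $(\mathbf e_j+\mathbf e_m)/\sqrt2$ for $j\ne m$, we get the same bound for every entry of $\tilde\bSigma_k-\bSigma_k$. So (i) implies (ii).

Conversely, under (ii) each $Z_k$ tends in probability to a constant, so $|\E\exp(\mathrm iZ_k)|\to1$. Lemma~\ref{lem:quad}(b) forces $\Var Z_k\to0$, and \eqref{eq:key} gives (i).

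\emph{Equivalence of (ii), (iii) and (iv).} If any one of the three estimates has all of its components positive definite, then the three are equal:
\begin{itemize}
\item If $\tilde\bSigma$ does, it is unchanged by truncation and satisfies the constraint, so it equals both of the others.
\item If mvHE does, no eigenvalue was truncated. So it equals $\tilde\bSigma$, and the first case applies.
\item If mvREHE does, it is interior to the constraint set, and hence a local minimizer of the convex function $L$ over all symmetric tuples. So it equals $\tilde\bSigma$, and the first case applies.
\end{itemize}
The positive definite tuples form an open set containing the true value. If one estimator is consistent, it lies in this set with probability tending to one. The other two then equal it, so they are consistent too, with the same rate.
\end{proof}

\section{Proof of Corollary \ref{cor:decay}}\label{app:decay}

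\begin{proof}
Write $\D_k=\mathbf P-\mathbf M$, where $\mathbf P$ and $\mathbf M$ are its entrywise positive and negative parts. By \eqref{eq:decay}, the symmetric nonnegative matrix $\mathbf P$ has row sums at most $2r_n$, so $\mathbf P\preceq2r_n\I_n$. Given $\mathbf x\in\mathbb R^n$, let $\mathbf t=(|x_1|,\dots,|x_n|)^\top$. Since $\D_k$ is PSD, $\mathbf t^\top\mathbf M\mathbf t\le\mathbf t^\top\mathbf P\mathbf t$, and therefore
\[
\mathbf x^\top\D_k\mathbf x\le\mathbf t^\top(\mathbf P+\mathbf M)\mathbf t\le2\,\mathbf t^\top\mathbf P\mathbf t\le4r_n\|\mathbf x\|^2 .
\]
Thus $\D\preceq4(K+1)r_n\I_n$. By \eqref{eq:dual}, $\tr(\A_k^2)=[\Q^{-1}]_{k,k}$, so Lemma~\ref{lem:quad}(c) yields
\[
v_n\le16(K+1)^2r_n^2\tr(\Q^{-1})\le16(K+1)^3r_n^2/\lambda_n .
\]
In case (a), $r_n=O(1)$, and in case (b), $r_n=o(\sqrt n)$. If $\D_0=\I_n$, then $\D\succeq\I_n$, and Lemma~\ref{lem:quad}(c) gives $v_n\ge\tr(\Q^{-1})\ge1/\lambda_n$. The claims about consistency follow from Proposition~\ref{prop:main}.
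\end{proof}

\section{Proof of Corollary \ref{cor:family}}\label{app:family}

\begin{proof}
For $\mathbf x\in\mathbb R^3$,
\[
\mathbf x^\top\Q\mathbf x=\|x_0\I_n+x_1\mathbf K_n+x_2\mathbf H_n\|_F^2=n(x_0+x_1+x_2)^2+2\sum_\kappa N_\kappa(\kappa x_1+x_2)^2 .
\]
Keep the first square and the squares for the two most frequent values of $\kappa$. These are squares of three linearly independent forms. Since $2N\le sn$, each has weight at least $2N/s$. There are only three possible pairs of values of $\kappa$, so $\lambda_n\ge cN/s$ for an absolute constant $c>0$.

For an upper bound, let $\kappa$ be the most frequent value and take $\mathbf x=(\kappa-1,1,-\kappa)^\top$. The first square and the square for $\kappa$ vanish, and each of the other two is at most one. As $\|\mathbf x\|\ge1$, we get $\lambda_n\le4N$. In particular, $\Q$ is invertible exactly when $N\ge1$.

Finally, list the subjects family by family, which does not change the estimators. Then \eqref{eq:decay} holds with $\rho_h=1$ for $h<s$ and $\rho_h=0$ otherwise, so $r_n\le s$. By Corollary~\ref{cor:decay}, $v_n$ lies between two positive constant multiples of $1/N$. Proposition~\ref{prop:main} completes the proof.
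\end{proof}

\end{document}
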